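# Distributed Autoepistemic Logic: A Short Proof of the Mapping Theorem for Permaconsistent Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the theorem of Cramer, Van Hertum, Bogaerts and Denecker that, for permaconsistent theories, their mapping from distributed autoepistemic logic (dAEL) to autoepistemic logic (AEL) preserves the supported, Kripke-Kleene, partial stable, stable and well-founded semantics. We show that the operators of a translated theory factor through those of the original theory. One calculation then covers all five semantics, without transfinite induction, and shows that the mapping is a bijection on models. The theorem needs the mapping and the AEL semantics to use the same set of worlds. The original definitions overlook this when the domain contains non-agents, and our proof covers both natural ways of aligning them.

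## 1 Introduction

*Distributed autoepistemic logic* (dAEL) describes agents whose statements may refer to what other agents do or do not state [Van Hertum et al., 2016, Cramer et al., 2023]. It was designed for access control, where the owner of a file may, for instance, grant access unless a colleague objects. It extends the single-agent *autoepistemic logic* (AEL) of Moore [1985], and both logics obtain five semantics from approximation fixpoint theory [Denecker et al., 2000, 2003].

The main theorem of Cramer et al. [2023, Theorem 5.12] relates the two logics. A distributed theory is translated into AEL by giving each subjective symbol an extra argument that names an agent. The theorem says that this preserves all five semantics if the theory is *permaconsistent*, that is, if each agent's theory stays satisfiable however its modal subformulas are evaluated. The original proof goes through fourteen lemmas. It follows the stable operator, the Kripke-Kleene model and the well-founded model through their transfinite constructions.

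Our proof has four short lemmas, and the only outside result it uses is the Knaster-Tarski theorem. It also shows that every model of the translation of a permaconsistent theory comes from a model of that theory. The two companion results of Cramer et al. [2023, Theorems 5.16 and 5.17] follow in a few lines. The printed statement needs one small correction, concerning symbols whose extra argument is not an agent; Example 4.4 shows that a correction is unavoidable.

Section 2 explains the idea, and Section 3 fixes the definitions. Section 4 presents the mapping and states the theorems. We discuss related work in Section 5 and conclude in Section 6. The complete proofs are in Appendix A.

## 2 Motivation

A belief state in dAEL gives each agent a set of worlds. The mapping $\tau$ sends it to the product of these sets. It is natural to try to show that $\tau$ commutes with the revision of belief states. However, a product with one empty factor forgets all the other factors.

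**Example 2.1.** Let agent $A$ have the theory $\{K_Bp\Rightarrow p\}$ and agent $B$ the empty theory. The translation is equivalent to $\{Kp(B)\Rightarrow p(A)\}$. Suppose that $A$ considers no world possible and $B$ considers every world possible. In dAEL, $K_Bp$ is false, so revision derives nothing. In AEL the product is empty, so $Kp(B)$ is true and revision derives $p(A)$.

Now start on the AEL side. The empty set of worlds projects to the empty set for both agents. In that state $K_Bp$ is true, so $A$ derives $p$, and the two logics agree. ▲

The second observation holds in general. A translated formula sees a set of AEL worlds only through its projections onto the agents. Writing $\pi$ for the projection map, we will show that each AEL operator $O'$ arises from its dAEL counterpart $O$ as

$$O'=\tau O\pi .$$

This holds for every theory and every argument, including sets that are empty or are not products. Permaconsistency ensures that $O$ never returns an empty factor, which gives $O=\pi\tau O$. Thus $O$ and $O'$ are the two composites of the maps $\pi$ and $\tau O$, and their fixpoints correspond.

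## 3 Formal Preliminaries

### 3.1 Syntax and Basic Semantic Notions

We fix a domain $D$, a set of agents $\mathcal A\subseteq D$, and a first-order vocabulary $\Sigma$ divided into *objective* and *subjective* symbols. The objective symbols have a fixed interpretation $I_o$. They include equality, a predicate $\mathrm{Agt}$ denoting $\mathcal A$, and a constant for each agent. The set $W$ of *worlds* consists of the $\Sigma$-structures on $D$ that expand $I_o$. Nothing is assumed to be finite.

Formulas of dAEL are built from atoms with $\neg$, $\wedge$, $\forall$ and modal operators $K_t$, where $t$ is a term. The other connectives and $\exists$ are abbreviations. A *distributed theory* $T=(T_A)_{A\in\mathcal A}$ gives each agent a set of sentences.

A *distributed possible world structure* (DPWS) is a family $Q=(Q_A)_{A\in\mathcal A}$ of subsets of $W$. It is *universally consistent* if no $Q_A$ is empty. We order DPWSs by componentwise inclusion $\subseteq$, which is the reverse of the usual knowledge order.

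A *distributed belief pair* is a pair $(P,S)$ of DPWSs. It is *consistent* if $S\subseteq P$, *exact* if $S=P$, and *universally consistent* if both $P$ and $S$ are. We identify $Q$ with $(Q,Q)$. The *precision order* is given by $(P,S)\le_p(P',S')$ iff $P'\subseteq P$ and $S\subseteq S'$.

**Definition 3.1.** For a distributed belief pair $(P,S)$, a world $I$ and a variable assignment $a$, satisfaction has the classical clauses for atoms, $\wedge$ and $\forall$, together with

$$
\begin{aligned}
(P,S),I,a&\models\neg\varphi &&\text{iff}\quad (S,P),I,a\not\models\varphi,\\
(P,S),I,a&\models K_t\varphi &&\text{iff}\quad d:=t^{I,a}\in\mathcal A\ \text{ and }\ (P,S),I',a\models\varphi\text{ for all }I'\in P_d .
\end{aligned}
$$

This presentation is due to Denecker et al. [2003]. On consistent pairs it restates the three-valued valuation of Cramer et al. clause by clause: $\varphi$ is true iff $(P,S),I,a\models\varphi$, and false iff $(S,P),I,a\not\models\varphi$. It also covers the inconsistent pairs that occur in the definition of the stable operator.

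Note that $\exists$ has its classical clause, since two swaps cancel. By induction on formulas, satisfaction persists when the pair increases in $\le_p$.

### 3.2 Semantics of dAEL and AEL

We use the Knaster-Tarski theorem in the following form [Tarski, 1955]: *a monotone operator $H$ on a complete lattice has a greatest fixpoint, which lies above every $x$ with $x\le H(x)$.*

**Definition 3.2.** For a distributed theory $T$, put

$$F_T(P,S)=\big(\{I\in W\mid (S,P),I\models T_A\}\big)_{A\in\mathcal A}.$$

The *stable operator* $G_T$ maps $S$ to the $\subseteq$-greatest fixpoint of the monotone operator $F_T(\cdot,S)$. This is its least fixpoint in the knowledge order. On pairs, define

$$F^*_T(P,S)=\big(F_T(P,S),F_T(S,P)\big),\qquad G^*_T(P,S)=\big(G_T(S),G_T(P)\big).$$

The operator $F_T^*$ is the approximator that Cramer et al. denote by $\mathcal D^*_{\mathcal T}$.

**Definition 3.3.** The five kinds of models of $T$ are as follows.

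- A *supported* (Sup) model is an exact fixpoint of $F^*_T$.
- The *Kripke-Kleene* (KK) model is the $\le_p$-least fixpoint of $F^*_T$.
- A *partial stable* (PSt) model is a consistent fixpoint of $G^*_T$.
- A *stable* (St) model is an exact fixpoint of $G^*_T$.
- The *well-founded* (WF) model is the $\le_p$-least partial stable model.

Our proofs apply unchanged if inconsistent partial stable models are admitted.

AEL has a single modal operator $K$ and a single theory. Sets of worlds take the place of DPWSs, and $(X,Y),J,a\models K\varphi$ holds iff $(X,Y),J',a\models\varphi$ for all $J'\in X$. The remaining definitions are as above, with the agent index dropped.

## 4 dAEL and AEL

We first recall the consistency condition and the translation of Cramer et al. [2023].

**Definition 4.1.** A distributed theory $T$ is *permaconsistent* if, for every agent $A$, every way of replacing the outermost occurrences of modal subformulas in $T_A$ by $\mathbf t$ or $\mathbf f$ yields a theory with a model in $W$. Different occurrences are replaced independently.

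Let $\Sigma'$ be $\Sigma$ with the arity of each subjective symbol raised by one.

**Definition 4.2.** Let $e$ be a term or formula of dAEL, and let $s$ be an agent constant or a variable not occurring in $e$. The translation $e\mapsto e_s$ fixes variables and commutes with objective symbols, $\neg$, $\wedge$ and $\forall$. For a subjective function or predicate symbol $f$, and for modal formulas, it is given by

$$
\begin{aligned}
(f(t_1,\dots,t_n))_s&=f((t_1)_s,\dots,(t_n)_s,s),\\
(K_t\psi)_s&=\exists x:(x=t_s\wedge \mathrm{Agt}(x)\wedge K\psi_x),
\end{aligned}
$$

where $x$ occurs in none of $s,t,\psi$. The translation of $T$ is the AEL theory $T'=\{\varphi_A\mid A\in\mathcal A,\ \varphi\in T_A\}$.

We now turn to the semantic side. Let $J$ be a $\Sigma'$-structure on $D$ that expands $I_o$. Its *slice* $J_A\in W$ is obtained by fixing the last argument of every subjective symbol to the agent $A$. We call $J$ *padded* if, whenever that argument is not an agent, subjective predicates are false and subjective functions take a fixed value $\delta\in D$. Every family in $W^{\mathcal A}$ is the family of slices of exactly one padded structure.

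**Definition 4.3.** Let the set $W'$ of AEL worlds be either

- (a) the set of padded structures, or
- (b) the set of all $\Sigma'$-structures on $D$ that expand $I_o$.

For a DPWS $Q$, put

$$\tau Q=\{J\in W'\mid J_A\in Q_A\text{ for all }A\in\mathcal A\}.$$

For a pair, put $\tau(P,S)=(\tau P,\tau S)$.

All our results hold for both choices. When $D=\mathcal A$, the two choices coincide with each other and with the definitions of Cramer et al. In general, their definitions read literally take $\tau$ from (a) and the worlds from (b). That combination fails for a trivial reason.

**Example 4.4.** Let $\mathcal A=\{A\}$ and $D=\{A,e\}$, with one subjective proposition $p$ and $T_A=\emptyset$. This theory is permaconsistent, and its only supported model is $Q_A=W$. The only supported model of $T'=\emptyset$ is the set of all worlds. Under (b), this set contains worlds in which $p(e)$ holds, and these are not padded. ▲

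The original proof tacitly uses a single set of worlds as well. For instance, its Lemma A.14 takes $\tau$ to map the state without knowledge to the set of all AEL worlds.

We can now state the main theorem. Its first claim is Theorem 5.12 of Cramer et al. [2023], with the worlds aligned as in Definition 4.3.

**Theorem 4.5.** *Let $T$ be permaconsistent and $\sigma\in\{\mathsf{Sup},\mathsf{KK},\mathsf{PSt},\mathsf{St},\mathsf{WF}\}$. A distributed belief pair $B$ is a $\sigma$-model of $T$ iff $\tau B$ is a $\sigma$-model of $T'$. Moreover, $\tau$ is a bijection from the $\sigma$-models of $T$ onto those of $T'$.*

The same lemmas give their Theorems 5.16 and 5.17.

**Theorem 4.6.** *Let $T$ be any distributed theory and $\sigma\in\{\mathsf{Sup},\mathsf{PSt},\mathsf{St}\}$. A universally consistent distributed belief pair $B$ is a $\sigma$-model of $T$ iff $\tau B$ is a $\sigma$-model of $T'$.*

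**Theorem 4.7.** *Under each of the five semantics, every model of a permaconsistent theory is universally consistent.*

The three theorems are proved in Appendix A.

## 5 Related Work

We compare our proof first with the original one, and then with general techniques for moving fixpoints between lattices.

### 5.1 The original proof

Cramer et al. [2023] prove an identity $\tau O=O'\tau$ for the approximators on universally consistent pairs. Such an identity says nothing about sets of worlds outside the image of $\tau$, whereas a least fixpoint of $O'$ must be least among all its fixpoints. They therefore study how $\tau$ acts on limits and follow each fixpoint construction through the ordinals.

We keep three of their ingredients:

- the polarity argument for permaconsistency (their Lemma A.1);
- the fact that a non-empty product determines its factors (their Lemmas A.4 and A.9);
- the induction on formulas (their Lemma A.5).

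All three are proved again below. Our change is to run the induction for arbitrary sets of AEL worlds and their projections. This takes no extra work and needs no consistency hypothesis. It determines $O'$ everywhere, so the lemmas on limits and the three transfinite inductions are no longer needed.

### 5.2 Transferring fixpoints

Permaconsistency comes from the work of Vennekens et al. [2006] on splitting AEL theories. They transfer fixpoints along a map that commutes with the operators. For stratifiable permaconsistent theories, they obtain all models as images of stratified models, which is an analogue of the last claim of Theorem 4.5. Bogaerts and Van den Broeck [2015] transfer well-founded fixpoints along surjective lattice morphisms. In general neither $\tau$ nor $\pi$ is a lattice morphism, since $\tau$ does not preserve unions and $\pi$ does not preserve intersections.

The correspondence between the fixpoints of $fg$ and $gf$ is the classical *rolling rule* of the fixpoint calculus; see Aarts et al. [1995]. Our proof of Theorem 4.5 spells out this rule, and Lemma A.3 is a variant of it.

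## 6 Conclusion and Future Work

We have derived the mapping theorem for permaconsistent theories from two identities. The identity $O'=\tau O\pi$ holds for every theory, and $O=\pi\tau O$ follows from permaconsistency. Since permaconsistency enters only through Lemma A.4, Theorem 4.5 holds whenever all values of $F_T$ are universally consistent. We have not examined whether the method extends to other semantics from approximation fixpoint theory, such as the ultimate or grounded ones.

## A Proofs of Theorems 4.5, 4.6 and 4.7

For $X\subseteq W'$, define the DPWS

$$\pi X=\big(\{J_A\mid J\in X\}\big)_{A\in\mathcal A}.$$

Like $\tau$, the map $\pi$ is $\subseteq$-monotone and is applied to pairs componentwise. Hence **both maps preserve exactness, consistency and $\le_p$.**

The first lemma collects what we need about products.

**Lemma A.1.** *Let $Q$ and $R$ be DPWSs and let $X\subseteq W'$.*

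1. *$\pi X\subseteq Q$ iff $X\subseteq\tau Q$.*
2. *If $Q$ is universally consistent, then $\pi\tau Q=Q$. Otherwise $\tau Q=\emptyset$.*
3. *If $Q$ is universally consistent and $\tau R=\tau Q$, then $R=Q$.*

*Proof.* (1) Both sides say that $J_A\in Q_A$ for all $J\in X$ and $A\in\mathcal A$. In particular, $\pi\tau Q\subseteq Q$ for every $Q$.

(2) If no component of $Q$ is empty, any $I\in Q_A$ can be completed to a family by choosing a world from each other component. This is the family of slices of some $J\in\tau Q$, so $I\in(\pi\tau Q)_A$. If a component is empty, no $J$ lies in $\tau Q$.

(3) We have $Q=\pi\tau Q=\pi\tau R\subseteq R$. So $R$ is universally consistent too, and $R=\pi\tau R=Q$. ∎

The next two lemmas show that the AEL operators factor through the dAEL operators. They hold for every distributed theory $T$.

**Lemma A.2.** *For all $X,Y\subseteq W'$, we have $F_{T'}(X,Y)=\tau F_T(\pi X,\pi Y)$.*

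*Proof.* We show by induction on $\varphi$ that

$$C,J,a\models\varphi_s\quad\text{iff}\quad \pi C,J_A,a\models\varphi \tag{1}$$

for every pair $C=(C_1,C_2)$ of subsets of $W'$, every $J\in W'$, every $s$ as in Definition 4.2, and every assignment $a$ under which $s$ denotes an agent $A$.

The definition of $J_A$ gives $(t_s)^{J,a}=t^{J_A,a}$ for all terms $t$, and hence (1) for atoms. The cases of $\wedge$ and $\forall$ are immediate, as a variable quantified in $\varphi$ differs from $s$. The case of $\neg$ holds because $\pi$ commutes with swapping the two components.

Let $\varphi=K_t\psi$ and $d=t^{J_A,a}$. The only possible witness for $x$ in $\varphi_s$ is $d$. If $d\notin\mathcal A$, both sides of (1) are false. If $d\in\mathcal A$, then

$$
\begin{aligned}
C,J,a\models\varphi_s
\quad&\text{iff}\quad C,J',a[x:d]\models\psi_x\ \text{ for all }J'\in C_1\\
&\text{iff}\quad \pi C,J'_d,a\models\psi\ \text{ for all }J'\in C_1\\
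&\text{iff}\quad \pi C,I,a\models\psi\ \text{ for all }I\in(\pi C_1)_d\\
&\text{iff}\quad \pi C,J_A,a\models\varphi .
\end{aligned}
$$

The second step uses the induction hypothesis and the fact that $x$ does not occur in $\psi$. This proves (1).

Now apply (1) with $C=(Y,X)$ and $s=A$ to the sentences of each $T_A$. It shows that $J\in F_{T'}(X,Y)$ iff $J_A\in F_T(\pi X,\pi Y)_A$ for every agent $A$. ∎

**Lemma A.3.** *For all $Y\subseteq W'$, we have $G_{T'}(Y)=\tau G_T(\pi Y)$.*

*Proof.* Let $X=G_{T'}(Y)$ and $Q=G_T(\pi Y)$. By Lemma A.2, $X=\tau F_T(\pi X,\pi Y)$, so Lemma A.1(1) gives $\pi X\subseteq F_T(\pi X,\pi Y)$. By the Knaster-Tarski theorem, $\pi X\subseteq Q$, that is, $X\subseteq\tau Q$.

For the reverse inclusion we may assume $\tau Q\neq\emptyset$. Then $\pi\tau Q=Q$ by Lemma A.1(2), so

$$F_{T'}(\tau Q,Y)=\tau F_T(Q,\pi Y)=\tau Q .$$

As $X$ is the greatest fixpoint of $F_{T'}(\cdot,Y)$, we get $\tau Q\subseteq X$. ∎

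The last lemma says that a permaconsistent theory never produces an empty factor.

**Lemma A.4.** *If $T$ is permaconsistent, then all values of $F_T$ and $G_T$ are universally consistent.*

*Proof.* Obtain $\varphi^-$ from $\varphi$ by replacing each outermost modal subformula by $\mathbf f$ if it lies under an even number of negations, and by $\mathbf t$ otherwise. Obtain $\varphi^+$ by the opposite replacement. For every distributed belief pair $B$,

$$I,a\models\varphi^-\quad\Longrightarrow\quad B,I,a\models\varphi\quad\Longrightarrow\quad I,a\models\varphi^+ .$$

Indeed, these implications are trivial for atoms and for formulas $K_t\psi$, and they are preserved by $\wedge$ and $\forall$. For $\neg\psi$, they are the contrapositives of the implications for $\psi$ and the swapped pair, since $(\neg\psi)^\pm=\neg(\psi^\mp)$.

Fix an agent $A$. By permaconsistency, some $I\in W$ satisfies $\varphi^-$ for all $\varphi\in T_A$. This $I$ lies in $F_T(P,S)_A$ for all $P$ and $S$. Finally, $G_T(S)=F_T(G_T(S),S)$ is itself a value of $F_T$. ∎

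We can now prove the theorems. Let $(O,O')$ be $(F_T^*,F_{T'}^*)$ if $\sigma\in\{\mathsf{Sup},\mathsf{KK}\}$, and $(G_T^*,G_{T'}^*)$ otherwise. By Lemmas A.2 and A.3,

$$O'=\tau O\pi. \tag{2}$$

*Proof of Theorem 4.7.* A model is a fixpoint of $O$, hence a value of $O$, so Lemma A.4 applies. ∎

*Proof of Theorem 4.5.* Lemmas A.4 and A.1(2) give $\pi\tau O=O$. Together with (2), this yields the following.

- If $OB=B$, then $\pi\tau B=B$, and so $O'\tau B=\tau OB=\tau B$.
- If $O'C=C$, then $\pi C=\pi\tau O\pi C=O\pi C$, and so $\tau\pi C=\tau O\pi C=C$.

Thus $\tau$ and $\pi$ are mutually inverse bijections between the fixpoints of $O$ and those of $O'$. Both preserve exactness, consistency and $\le_p$, and Definition 3.3 selects the $\sigma$-models among the fixpoints by these notions alone. So $\tau$ restricts to a bijection from the $\sigma$-models of $T$ onto those of $T'$.

It remains to consider an arbitrary $B$ for which $\tau B$ is a $\sigma$-model of $T'$. By the bijection, $\tau B=\tau B_0$ for some $\sigma$-model $B_0$ of $T$. Since $B_0$ is universally consistent by Theorem 4.7, Lemma A.1(3) gives $B=B_0$. ∎

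*Proof of Theorem 4.6.* By Lemma A.1(2), $\pi\tau B=B$. Hence $B$ is exact iff $\tau B$ is, and likewise for consistency. Moreover, (2) gives $O'\tau B=\tau OB$. By Lemma A.1(3), this equals $\tau B$ iff $OB=B$. ∎
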